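# An Exact Criterion for Universal Forecasting of Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner observes one path of a stationary Gaussian sequence with unknown kernel and tries to track the conditional mean of the next value. We determine at which prescribed times, within which tolerance, and with how many exceptions this can be guaranteed almost surely. Given weights $u_n\in[0,1]$ and tolerances $b_n\ge1$, consider the total weight of the times at which the error exceeds $\varepsilon b_n$. It can be made finite for every process and every $\varepsilon>0$ if and only if, for some $C$, the sums of $u_ne^{-Cb_n^2}$ over dyadic blocks are bounded. One forecaster attains all such guarantees at once, with no assumption on the spectral measure. In particular, universal strong consistency is possible along a set of times exactly when that set is a finite union of lacunary sequences. Moreover, the times $n$ of the forecaster's $\varepsilon$-mistakes always satisfy $\sum 1/n<\infty$, and the weight $1/n$ is optimal. The case $u_n=b_n=1$ is the open problem of Györfi, Morvai and Yakowitz and of Györfi and Sancetta, and the answer there is negative.

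## 1 Introduction

Gaussian processes are among the basic models for sequential data. When the kernel is known, the best forecast is found by solving a linear system. When it is unknown, it has to be learned from the same path that is being forecast. We ask how well this can be done along a single path when nothing but stationarity is assumed.

Throughout, a *process* is a real, centred, stationary Gaussian sequence $(Y_t)_{t\in\mathbb Z}$, with kernel $k(l)=\mathrm E\,Y_0Y_l$. A *forecaster* is a sequence of measurable functions $g_n:\mathbb R^n\to\mathbb R$. Its error at time $n$ is
$$D_n=g_n(Y_1,\dots,Y_n)-m_n,\qquad m_n=\mathrm E[Y_{n+1}\mid Y_1,\dots,Y_n].$$

**Related work**

Bailey (1976) and Ryabko (1988) proved that no forecaster has an almost surely vanishing error for all stationary ergodic *binary* sequences. Their constructions do not apply to Gaussian sequences, whose conditional means are linear. Györfi, Morvai and Yakowitz (1998, Remark 2) recorded the Gaussian case as open, and Györfi and Sancetta (2014) devoted a paper to it: is there a forecaster with $D_n\to0$ almost surely for every ergodic Gaussian process?

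Three relaxations have been studied. The first restricts the kernel. Schäfer (2002) obtained strong consistency under summability and decay conditions on the linear representation of the process.

The second allows exceptions. Consistency in time average is known for ergodic Gaussian processes (Györfi and Lugosi, 2002), and for all ergodic sequences in $L^p$, $1<p<\infty$ (Morvai and Weiss, 2011). It implies that the times with $|D_n|>\varepsilon$ have density zero, but gives no finer bound on that set.

The third forecasts only some of the time. Morvai (2003) gave a universally consistent scheme for binary sequences along extremely sparse, data-dependent times, and Morvai and Weiss (2005) proved limitations of such schemes. These results do not cover times fixed in advance.

Our contribution is a necessary and sufficient condition that covers the original question, every prescribed set of times, and every weighted count of exceptions. Write $I_j=\{2^j,\dots,2^{j+1}-1\}$. A *specification* is a pair of deterministic sequences $u_n\in[0,1]$ and $b_n\in[1,\infty)$. It is *admissible* if
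$$\sup_{j}\ \sum_{n\in I_j}u_n\,e^{-Cb_n^2}<\infty\qquad\text{for some }C<\infty. \tag{1}$$
Spectral densities are normalized by $k(l)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\mathrm il\omega}f(\omega)\,d\omega$, so that $f=1$ is white noise.

**Theorem 1.**

(a) *There is a forecaster $g^*$ such that, for every process, every admissible specification and every $\varepsilon>0$,*
$$\sum_n u_n\mathbf 1\{|D_n|>\varepsilon b_n\}<\infty\quad\text{almost surely.}$$

(b) *If a specification is not admissible, then for every forecaster and every $\eta>0$ there is a process with a continuous spectral density $f$, $\|f-1\|_\infty\le\eta$, such that almost surely*
$$\sum_n u_n\mathbf 1\{|D_n|>q\,b_n\}=\infty\quad\text{for every }q<\infty.$$

Part (a) includes non-ergodic processes, deterministic processes and singular spectra. The processes in part (b) are ergodic, since they have spectral densities. The criterion is therefore the same for every class of processes between these two.

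Section 2 constructs $g^*$ and states the two estimates behind Theorem 1. Section 3 derives consequences, and Section 4 concludes. The remaining proofs are in the appendices.

## 2 Forecasting with an Unknown Kernel

### 2.1 Intuition and Background

Let $\sigma_n^2=\mathrm E(Y_{n+1}-m_n)^2$. This sequence is non-increasing, with limit $\sigma_\infty^2$. Put $K=1+k(0)$. For $a\in\mathbb R^p$ define the linear forecast and its risk by
$$a[t]=\sum_{l=1}^pa_lY_{t+1-l},\qquad \mathcal R(a)=\mathrm E(Y_{t+1}-a[t])^2 .$$
Then $\min_{\mathbb R^p}\mathcal R=\sigma_p^2$, and by orthogonality
$$a[t]-m_t\sim N\big(0,\ \mathcal R(a)-\sigma_t^2\big)\qquad(t\ge p). \tag{2}$$

Here is an informal explanation of (1). During the block $I_j$, the learner has too little data to estimate the kernel at lags of order $2^j$. If these lags carry variance $\delta_j^2$, the errors in the block behave like independent $N(0,\delta_j^2)$ variables. The $\delta_j^2$ are summable, but they can be placed on any blocks, however late. The learner therefore survives only if Gaussian noise of some small fixed variance has bounded expected cost in every block. This is condition (1).

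Three difficulties arise in turning this picture into a forecaster.

1. Learning $p$ lags must cost $O(p)$ at fixed accuracy, for every spectral measure. We shall take $n/p$ growing arbitrarily slowly, so a factor $\log n$ is not affordable.
2. The neglected lags must enter through their Gaussian tail, and not merely through their variance.
3. Averaging arguments give failure probabilities no smaller than $1/n$, so the largest errors need a separate safeguard.

### 2.2 Admissible Specifications

For $a\in\mathbb R^p$ let $\psi_a(z)=z^p-a_1z^{p-1}-\dots-a_p$. Its Mahler measure $M(a)$ is the product of $\max(1,|\zeta|)$ over the roots $\zeta$ of $\psi_a$. We use the following identity, in the form stated by Sinclair and Yattselev (2013, Theorem 1.1).

**Theorem 2** (Chern and Vaaler, 2001). *For $s>p$,*
$$F_p(s):=\int_{\mathbb R^p}M(a)^{-s}da=2^p\prod_{j=1}^{\lfloor p/2\rfloor}\Big(\frac{2j}{2j+1}\Big)^{p-2j}\ \prod_{j=0}^{\lfloor p/2\rfloor}\frac{s}{s-(p-2j)} .$$

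Let $\pi_p$ be the probability measure with density $M(a)^{-2p}/F_p(2p)$. It resolves the first difficulty.

**Proposition 3.** *For every process, every $p\ge1$ and every $\rho\in(0,1]$,*
$$\pi_p\{a:\mathcal R(a)\le\sigma_p^2+\rho^2\}\ \ge\ \Big(\frac{\rho}{17\sqrt K}\Big)^p .$$

*Proof.* See Appendix A. ∎

The forecaster has a fine part and a coarse part, which address the second and third difficulties.

**The fine forecaster.** A *gambler* is a tuple $z=(p,a,s,\nu)$ with an order $p\ge1$, coefficients $a\in\mathbb R^p$, a margin $s=2^i$ with $i\in\mathbb Z$, and a stake $\nu=2^{-l}$ with $l\ge1$. The prior $\Pi$ gives $(p,i,l)$ probability $2^{-p-|i|-l}/3$ and then draws $a$ from $\pi_p$.

Let $\chi(x)=\operatorname{sgn}(x)\min\{1,(|x|-2)_+\}$. At time $t$, against a proposed forecast $y$, gambler $z$ bets
$$B_t(z,y)=\nu\,\chi\Big(\frac{a[t]-y}{s}\Big)\quad\text{if }t\ge p,\qquad B_t(z,y)=0\quad\text{otherwise.}$$
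Start from wealth $W_1\equiv1$. Let $\hat y_t$ be the smallest zero of
$$\bar B_t(y)=\int W_t(z)B_t(z,y)\,\Pi(dz),$$
and update
$$W_{t+1}(z)=W_t(z)\big(1+B_t(z,\hat y_t)\operatorname{sgn}(Y_{t+1}-\hat y_t)\big).$$
Since $2^{-t}\le W_t\le2^t$, the function $\bar B_t$ is continuous and non-increasing, positive near $-\infty$ and negative near $+\infty$. Hence $\hat y_t=H_t(Y_1,\dots,Y_t)$ is well defined. It is measurable because $\{\hat y_t\le y\}=\{\bar B_t(y)\le0\}$. By construction,
$$\int W_t\,d\Pi=1\quad\text{for all }t. \tag{3}$$
Define $g_n^{\rm fine}$ as the lower median of the $n$ numbers $H_t(Y_{n-t+1},\dots,Y_n)$, $1\le t\le n$.

Choosing the forecast so as to cancel the aggregate bet is the defensive forecasting method of Vovk, Takemura and Shafer (2005). Ignoring small disagreements is related to the misspecified regression method of Amortila, Cao and Krishnamurthy (2024). Running an online method on all suffixes of the data follows Han, Jana and Wu (2021), with a median in place of their average.

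**The coarse forecaster.** List all rational vectors of finite length as $a^{(1)},a^{(2)},\dots$, with repetitions allowed, so that $a^{(i)}$ has length at most $i$. For $n\ge3$ put $J=\lceil\log n\rceil$. Let $\hat\imath$ be the first index $i\le J$ that minimizes $\sum_{t=J}^{n-1}(Y_{t+1}-a^{(i)}[t])^2$, and set $g_n^{\rm coarse}=a^{(\hat\imath)}[n]$.

**Definition 4.** Let $\tau_n=(\log n)^{1/4}$. For $n\ge3$, $g_n^*$ is the point of $[g_n^{\rm coarse}-\tau_n,\ g_n^{\rm coarse}+\tau_n]$ nearest to $g_n^{\rm fine}$. Set $g^*_1=g^*_2=0$.

**Theorem 5.** *Fix a process, numbers $\varepsilon,\zeta\in(0,1)$ and $C\ge1$. There are an event $\Omega$ with $\mathrm P(\Omega)\ge1-\zeta$ and a summable sequence $(w_j)$ such that the errors of $g^*$ satisfy*
$$\mathrm P\big(\Omega\cap\{|D_n|>x\}\big)\le w_j\,e^{-Cx^2}$$
*for all sufficiently large $j$, all $n\in I_j$ and all $x\in[\varepsilon,\sqrt{\log n}\,]$.*

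*Proof.* See Appendix B. ∎

*Proof of Theorem 1(a).* We may assume that $\varepsilon<1$ and that $C\ge1$ in (1). Let $\Lambda$ be the supremum in (1), and put $b_n'=\min(b_n,\sqrt{\log n})$ for $n\ge3$. Since $e^{-C(b_n')^2}\le e^{-Cb_n^2}+1/n$, the block sums for $b'$ are at most $\Lambda+1$.

Apply Theorem 5 with $C/\varepsilon^2$ in place of $C$ and with $x=\varepsilon b_n'$. For large $j$,
$$\mathrm E\Big[\mathbf 1_\Omega\sum_{n\in I_j}u_n\mathbf 1\{|D_n|>\varepsilon b_n\}\Big]\le(\Lambda+1)\,w_j .$$
The series therefore converges almost surely on $\Omega$, and $\zeta$ is arbitrary. ∎

### 2.3 Inadmissible Specifications

The lower bound perturbs a kernel by a window times a sum of cosines. In the spectral domain this is a signed combination of translates of one function. Such combinations were used for kernel approximation by Kom Samo and Roberts (2015), extending Wilson and Adams (2013). We take random signs and a window that is flat over the observed lags.

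Let $f_0$ be an even trigonometric polynomial with kernel $k_0$, and let $N\ge\max(1,\deg f_0)$. Put $Q=8N+1$ and $\omega_i=2\pi i/Q$. For $\theta\in\{\pm1\}^{4N}$ and $\delta>0$ define
$$k_\theta(l)=k_0(l)+\delta\,h(l)\,\gamma_\theta(l),\qquad \gamma_\theta(l)=\frac2Q\sum_{i=1}^{4N}\theta_i\cos(l\omega_i), \tag{4}$$
where $h(l)=2(1-\frac{|l|}{4N})_+-(1-\frac{|l|}{2N})_+$. Note that $h(l)=1$ for $|l|\le2N$.

Let $\Phi_r(\omega)=\sum_l(1-|l|/r)_+e^{\mathrm il\omega}\ge0$ be the Fejér kernel. The spectral density of $k_\theta$ is
$$f_\theta(\omega)=f_0(\omega)+\frac\delta Q\sum_{0<|i|\le4N}\theta_{|i|}\,(2\Phi_{4N}-\Phi_{2N})(\omega-\omega_i).$$
Both Fejér kernels have degree less than $Q$, so each averages to $1$ over any translate of the grid. Hence
$$\|f_\theta-f_0\|_\infty\le3\delta. \tag{5}$$

**Proposition 6.** *There are absolute constants $\eta_0\in(0,\frac12]$ and $c_0,C_0>0$ with the following property. Suppose that $\|f_0-1\|_\infty+3\delta\le\eta_0$. Draw $\theta$ uniformly and then draw the process with kernel $k_\theta$, with $m_n$ computed under $k_\theta$. For every forecaster and every set $S\subset\{N,\dots,2N-1\}$ of size $R\ge4$,*
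$$\mathrm P\Big(\max_{n\in S}|D_n|\le c_0\,\delta\sqrt{\log R}\Big)\le C_0\,(R^{-c_0}+\delta).$$

*Proof.* See Appendix C. ∎

The bound depends on $S$ only through its size, and the law of $\theta$ does not depend on $S$. Appendix D uses these two facts to deduce Theorem 1(b).

## 3 Applications

**Prescribed times.** An increasing sequence $(n_i)$ is *lacunary* if $\inf_i n_{i+1}/n_i>1$.

**Corollary 7.** *Let $A\subset\mathbb N$ be infinite. There is a forecaster with $D_n\to0$ almost surely along $A$, for every ergodic process, if and only if $A$ is a finite union of lacunary sequences. In that case $g^*$ has this property for every process. Otherwise every forecaster has $\limsup_{n\in A}|D_n|=\infty$ almost surely on some ergodic process.*

*Proof.* Take $u=\mathbf 1_A$ and $b=1$. Condition (1) says that $|A\cap I_j|$ is bounded. This holds for a finite union of lacunary sequences. Conversely, if it holds, split $A$ according to the parity of $j$ and the rank within $A\cap I_j$. This gives finitely many sequences with ratios at least $2$. ∎

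Thus forecasting is possible at the times $\lfloor1.001^i\rfloor$, and impossible at the times $\lfloor e^{i/\log i}\rfloor$. Sparsity alone does not decide the matter: a set containing arbitrarily long runs of consecutive integers fails, however rare the runs. The choice $A=\mathbb N$ gives a negative answer to the question in Section 1.

**The set of mistakes.**

**Corollary 8.** *For every process and every $\varepsilon>0$, the forecaster $g^*$ satisfies*
$$\sum_{n:\,|D_n|>\varepsilon}\frac1n<\infty\quad\text{almost surely.}$$
*For any positive sequence $\ell_n\to\infty$ and any forecaster, there is an ergodic process with $\sum_{n:|D_n|>1}\ell_n/n=\infty$ almost surely.*

*Proof.* With $b=1$, the weights $1/n$ are admissible and the weights $\min(1,\ell_n/n)$ are not. ∎

By Kronecker's lemma, the first statement implies that mistakes have density zero. It is strictly stronger, as the example of the primes shows.

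**The size of the errors.**

**Corollary 9.** *Let $A\subset\mathbb N$, and for $n\in A\cap I_j$ put $b_n^A=\sqrt{1+\log|A\cap I_j|}$. For every process, $g^*$ has $D_n=o(b_n^A)$ almost surely along $A$. If $b\ge1$ is constant on each block and $\inf_{n\in A}b_n/b_n^A=0$, then no forecaster has $D_n=O(b_n)$ almost surely along $A$ for all ergodic processes.*

*Proof.* Take $u=\mathbf 1_A$. For $b^A$, condition (1) holds with $C=1$. For $b$, there are blocks along which $b_n^2=o(\log|A\cap I_j|)$ and $|A\cap I_j|\to\infty$. Along them, the sums in (1) diverge for every $C$. ∎

The optimal envelope is thus $\sqrt{\log n}$ for $A=\mathbb N$, and $\sqrt{\log\log n}$ for $A=\{\lfloor e^{\sqrt i}\rfloor\}$.

## 4 Conclusion

Condition (1) decides which weighted mistake guarantees can hold almost surely for a stationary Gaussian process with unknown kernel. A single forecaster attains all of them, and every other specification already fails arbitrarily close to white noise. The result concerns deterministic specifications with tolerances bounded away from zero. We make no claim that $g^*$ is computationally efficient.

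# Appendix

## Appendix A. Proof of Proposition 3

**Step 1: the normalizing constant.** Put $d=\lfloor p/2\rfloor$. For $s=2p$, the second product in Theorem 2 has $d+1\le p$ factors, each at most $2$. The logarithm of the first product is at most
$$-\sum_{j=1}^d\frac{p-2j}{2j+1}\le d-p\sum_{j=1}^d\frac1{2j+1}\le\frac p2-\frac p2\log\frac{2d+3}3\le\frac p2\log\frac{3e}p .$$
Hence $F_p(2p)\le(12/\sqrt p)^p$.

**Step 2: an ellipsoid of good forecasts.** Adding independent white noise of variance $\lambda$ to the process changes the risk to
$$\mathcal R_\lambda(a)=\mathcal R(a)+\lambda(1+\|a\|^2).$$
Let $V(\lambda)=\min_{\mathbb R^p}\mathcal R_\lambda$. This function is concave, non-decreasing and upper semicontinuous on $[0,\infty)$, hence continuous. Also $V(0)=\sigma_p^2$ and $V(\lambda)\ge\sigma_p^2+\lambda$. We can therefore fix $\lambda\in(0,1]$ with $V(\lambda)=\sigma_p^2+\rho^2/2$.

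Let $G=\{a:\mathcal R_\lambda(a)\le V(\lambda)+\rho^2/2\}$. On $G$ we have $\mathcal R\le\sigma_p^2+\rho^2$. The set $G$ is a translate of the ellipsoid $\{v:v^\top\Sigma v\le\rho^2/2\}$, where $\Sigma$ is the $p\times p$ covariance matrix of the noisy process. Hadamard's inequality gives $\det\Sigma\le K^p$. The unit ball contains a cube of side $2/\sqrt p$, so
$$\operatorname{vol}G\ge\Big(\frac{\rho}{\sqrt{2K}}\cdot\frac2{\sqrt p}\Big)^p .$$

**Step 3: the Mahler measure on $G$.** We have $\mathcal R_\lambda(a)=\int|\psi_a(e^{\mathrm i\omega})|^2\,\mu_\lambda(d\omega)$, where $\mu_\lambda$ is the spectral measure of the noisy process. Replace each root $\zeta$ of $\psi_a$ with $|\zeta|>1$ by $1/\bar\zeta$. The result is a real monic polynomial $\psi_{\tilde a}$ with $|\psi_a|=M(a)|\psi_{\tilde a}|$ on the unit circle. Thus
$$\mathcal R_\lambda(a)=M(a)^2\,\mathcal R_\lambda(\tilde a)\ge M(a)^2V(\lambda).$$
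Since $V(\lambda)\ge\rho^2/2$, it follows that $M^2\le2$ on $G$. Therefore
$$\pi_p(G)\ge\frac{2^{-p}\operatorname{vol}G}{F_p(2p)}\ge\Big(\frac\rho{12\sqrt{2K}}\Big)^p\ge\Big(\frac\rho{17\sqrt K}\Big)^p.\qquad∎$$

## Appendix B. Proof of Theorem 5

We bound the fine and coarse forecasters separately and then combine them.

**Lemma 10.** *For every process and $\varepsilon>0$ there is $C_1=C_1(\varepsilon,K)$ such that, for all $1\le p\le n$, $\rho\in(0,1]$ and $x\ge\varepsilon$,*
$$\mathrm P(|g_n^{\rm fine}-m_n|>x)\le C_1\left[\frac{p\log(2/\rho)+\log(2+x)}n+\exp\Big(-\frac{x^2}{200\,(\sigma_p^2-\sigma_n^2+\rho^2)}\Big)\right].$$

*Proof.* Put $v=\sigma_p^2-\sigma_n^2+\rho^2$. Let $s$ be the power of two in $(x/10,x/5]$. Let $\kappa=\mathrm P(\sqrt K|Z|<\varepsilon/10)$ for a standard normal $Z$, and let $\nu$ be the largest power of two not exceeding $\kappa/2$.

Let $\Gamma$ be the set of gamblers with these values of $p,s,\nu$ and with $\mathcal R(a)\le\sigma_p^2+\rho^2$. By Proposition 3,
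$$L:=\log\frac1{\Pi(\Gamma)}\le p\log\frac{34\sqrt K}\rho+|\log s|+\log\frac3\nu .$$

Fix $z\in\Gamma$ and $p\le t\le n$. Write $B=B_t(z,\hat y_t)$, and let $\mathrm E_t$ denote expectation given $Y_1,\dots,Y_t$. The conditional law of $Y_{t+1}$ is $N(m_t,\sigma_t^2)$, with $\sigma_t^2\le K$. Hence $\mathrm E_t\operatorname{sgn}(Y_{t+1}-\hat y_t)$ has the sign of $m_t-\hat y_t$, and has modulus at least $\kappa$ when $|m_t-\hat y_t|>s$. This remains true if $\sigma_t=0$.

Suppose that $|a[t]-m_t|\le s$. If $B\ne0$, then $|a[t]-\hat y_t|>2s$, so $m_t-\hat y_t$ has the sign of $B$ and modulus greater than $s$. Using $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$, we obtain
$$\mathrm E_t\log\frac{W_{t+1}(z)}{W_t(z)}\ge|B|(\kappa-\nu)\ge\nu|B| .$$
If in addition $|\hat y_t-m_t|>4s$, then $|a[t]-\hat y_t|>3s$ and $|B|=\nu$. When $|a[t]-m_t|>s$, the logarithm is still at least $-1$. In all cases,
$$\mathrm E_t\log\frac{W_{t+1}(z)}{W_t(z)}\ge\nu^2\mathbf 1\{|\hat y_t-m_t|>4s\}-2\cdot\mathbf 1\{|a[t]-m_t|>s\}.$$

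By (2), the last event has probability at most $2e^{-s^2/2v}$. By (3) and Jensen's inequality, the average of $\log W_{n+1}$ under $\Pi(\cdot\mid\Gamma)$ is at most $L$ on every path. Also $W_p=1$ on $\Gamma$. Summing over $t$, taking expectations and averaging over $\Gamma$ gives
$$\nu^2\sum_{t=p}^n\mathrm P(|\hat y_t-m_t|>4s)\le L+4n\,e^{-s^2/2v}. \tag{6}$$

Let $H_{n,t}=H_t(Y_{n-t+1},\dots,Y_n)$ and $m_{n,t}=\mathrm E[Y_{n+1}\mid Y_{n-t+1},\dots,Y_n]$. By stationarity, $H_{n,t}-m_{n,t}$ has the law of $\hat y_t-m_t$. For $t\ge p$, the difference $m_{n,t}-m_n$ is centred Gaussian with variance $\sigma_t^2-\sigma_n^2\le v$.

If $|g_n^{\rm fine}-m_n|>5s$, then $|H_{n,t}-m_n|>5s$ for at least $n/2$ values of $t$. Markov's inequality and (6) give
$$\mathrm P(|g_n^{\rm fine}-m_n|>5s)\le\frac2n\,(p+\nu^{-2}L)+(8\nu^{-2}+4)\,e^{-s^2/2v}.$$
Since $5s\le x$ and $s>x/10$, the lemma follows. ∎

The next lemma shows that the past of any process controls its next value, without any mixing assumption.

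**Lemma 11.** *Let $\xi$ be a process, let $0<L\le T$ with $T$ an integer, and put $\bar\xi=(T^{-1}\sum_{t=1}^T\xi_t^2)^{1/2}$. Then*
$$\mathrm P\big(|\xi_{T+1}|>3\sqrt L\,\bar\xi\big)\le3e^{-L/5}.$$

*Proof.* For $\lambda>0$ let
$$v_t(\lambda)=\min_{w\in\mathbb R^t}\Big\{\mathrm E\Big(\xi_{t+1}-\sum_{l=1}^t w_l\xi_l\Big)^2+\lambda\|w\|^2\Big\}.$$
This is non-increasing in $t$. The number $\lambda+v_t(\lambda)$ is the prediction error variance, from $t$ past values, of $\xi$ plus white noise of variance $\lambda$. So the covariance matrix $\Sigma$ of $(\xi_1,\dots,\xi_T)$ satisfies
$$\det(I+\Sigma/\lambda)=\prod_{t=0}^{T-1}\big(1+v_t(\lambda)/\lambda\big)\ge\big(1+v_T(\lambda)/\lambda\big)^T .$$

The ratio $v_T(\lambda)/\lambda$ is continuous and tends to $0$ as $\lambda\to\infty$. Suppose first that it is always less than $L/T$. Letting $\lambda\to0$ and taking a limit point of the minimizers, we find $w$ with $\|w\|^2\le L/T$ and $\xi_{T+1}=\sum_l w_l\xi_l$ almost surely. The claim then follows from the Cauchy–Schwarz inequality.

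Otherwise choose $\lambda$ with $v:=v_T(\lambda)=\lambda L/T$. The minimizer satisfies $\|w\|^2\le L/T$, so $|\sum_l w_l\xi_l|\le\sqrt L\,\bar\xi$. The residual has variance at most $v$, so its modulus exceeds $\sqrt{Lv}$ with probability at most $2e^{-L/2}$. Finally,
$$\mathrm P(\bar\xi^2\le v/4)\le e^{L/8}\,\mathrm E\,e^{-T\bar\xi^2/2\lambda}=e^{L/8}\det(I+\Sigma/\lambda)^{-1/2}\le e^{L/8}2^{-L/2}\le e^{-L/5},$$
where we used $(1+L/T)^T\ge2^L$. Outside these two events, $|\xi_{T+1}|\le3\sqrt L\,\bar\xi$. ∎

**Lemma 12.** *For every process, $\zeta\in(0,1)$ and $C'<\infty$, there is an event $\Omega$ with $\mathrm P(\Omega)\ge1-\zeta$ such that, for all large $n$ and all $x\in[\tau_n,\sqrt{\log n}\,]$,*
$$\mathrm P\big(\Omega\cap\{|g_n^{\rm coarse}-m_n|>x\}\big)\le e^{-C'x^2}.$$

*Proof.* Let $\alpha\in(0,\zeta]$, to be chosen below. Pick $a^\circ$ in the list with $\mathcal R(a^\circ)\le\sigma_\infty^2+\alpha^2$. Put
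$$\bar m_t=\mathrm E[Y_{t+1}\mid Y_r,\ r\le t],\qquad e_t=Y_{t+1}-\bar m_t,\qquad d_t=\bar m_t-a^\circ[t].$$
The sequence $d$ is stationary, with $\mathrm Ed_t^2\le\alpha^2$. The maximal ergodic inequality, which requires only stationarity, shows that
$$\Omega=\Big\{\sup_n\ \frac1n\sum_{t=1}^nd_t^2\le\alpha\Big\}$$
has probability at least $1-\alpha$.

Take $n$ so large that $a^\circ$ is among the first $J$ vectors and $T:=n-J\ge n/2$. Norms and inner products below are over $t=J,\dots,n-1$. For each $i\le J$, the sequence $\xi^{(i)}_t=a^{(i)}[t]-a^\circ[t]$ is a process.

The variable $e_t$ is centred Gaussian with variance at most $K$, and is independent of $(Y_r)_{r\le t}$. Successive conditioning therefore gives
$$\mathrm E\exp\Big(\frac1{4K}\Big(\langle\xi^{(i)},e\rangle-\frac18\|\xi^{(i)}\|^2\Big)\Big)\le1 .$$
So, outside an event of probability $Je^{-\alpha n/4K}$, we have $\langle\xi^{(i)},e\rangle\le\frac18\|\xi^{(i)}\|^2+\alpha n$ for all $i\le J$.

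Let $\xi=\xi^{(\hat\imath)}$. The choice of $\hat\imath$ gives $\|e+d-\xi\|\le\|e+d\|$. On $\Omega$, and outside the event just described,
$$\|\xi\|^2\le2\langle\xi,e\rangle+2\langle\xi,d\rangle\le\big(\tfrac14\|\xi\|^2+2\alpha n\big)+\big(\tfrac14\|\xi\|^2+4\alpha n\big).$$
Hence $\|\xi\|^2\le24\alpha T$.

Apply Lemma 11 to each of the $J$ processes $\xi^{(i)}$, with $L=x^2/(900\alpha)$. This is at most $T$ for large $n$. Outside a further event of probability $3Je^{-L/5}$, we get $|\xi_n|\le3\sqrt{24\alpha L}\le x/2$.

Finally, $g_n^{\rm coarse}-m_n=\xi_n+(a^\circ[n]-m_n)$, and by (2) the last term is centred Gaussian with variance at most $\alpha^2$. The probability in the lemma is thus at most
$$Je^{-\alpha n/4K}+3Je^{-x^2/(4500\alpha)}+2e^{-x^2/(8\alpha^2)} .$$
We have $\sqrt{\log n}\le x^2\le\log n$, so $J\le e^{x^2}$ for large $n$. Choosing $\alpha$ small in terms of $C'$, and then $n$ large, completes the proof. ∎

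**Proof of Theorem 5.** Let $j$ be large and $n\in I_j$. The constants below do not depend on $j$, $n$, $r$ or $x$.

*Step 1: choosing the order.* For $1\le r\le j$ let $\Delta_j(r)=\sigma^2_{2^{j-r}}-\sigma^2_{2^{j+1}}$. By telescoping,
$$\sum_{j\ge r}\Delta_j(r)\le(r+1)K. \tag{7}$$
Let $r_j$ be the largest integer $r\in[1,j/2]$ with $\Delta_j(r)\le1/r$. It exists for large $j$, because $\Delta_j(1)\to0$.

If $r_j=r$, then either $j<2r+2$ or $\Delta_j(r+1)>1/(r+1)$. By (7), the second case occurs for at most $(r+1)(r+2)K$ values of $j$. So only $O(r^2)$ indices $j$ have $r_j=r$, and
$$\sum_je^{-cr_j}<\infty\quad\text{for every }c>0. \tag{8}$$

*Step 2: the fine forecaster.* Let $\varepsilon\le x\le2\tau_n$ and $1\le r\le j/2$. Lemma 10 with $p=2^{j-r}$ and $\rho^2=1/r$ gives
$$\mathrm P(|g_n^{\rm fine}-m_n|>x)\le C_2\left[e^{-r/3}+\exp\Big(-\frac{x^2}{200(\Delta_j(r)+1/r)}\Big)\right].$$
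With $r=r_j$, the right side is at most $2C_2e^{-\varepsilon^2r_j/400}$.

With $r=\lfloor j/2\rfloor$, we have $\Delta_j(r)+1/r\to0$, while $x^2=O(\sqrt j)$. The right side is then at most $2C_2e^{-2Cx^2}$ for large $j$. The geometric mean of the two bounds gives
$$\mathrm P(|g_n^{\rm fine}-m_n|>x)\le2C_2\,e^{-\varepsilon^2r_j/800}\,e^{-Cx^2}. \tag{9}$$

*Step 3: combining the two.* Take $\Omega$ from Lemma 12 with $C'=4(C+1)$.

Suppose that $x\le2\tau_n$. If $|g_n^{\rm coarse}-m_n|\le\tau_n$, then $m_n$ lies in the interval of Definition 4, so $|D_n|\le|g_n^{\rm fine}-m_n|$. Hence $\mathrm P(\Omega\cap\{|D_n|>x\})$ is at most the right side of (9) plus $e^{-C'\tau_n^2}$. The latter is at most $e^{-\tau_n^2}e^{-Cx^2}$.

Suppose that $x>2\tau_n$. Then $|D_n|>x$ forces $|g_n^{\rm coarse}-m_n|>x/2$. Hence the same probability is at most $e^{-C'x^2/4}\le e^{-\tau_n^2}e^{-Cx^2}$.

The theorem therefore holds with
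$$w_j=2C_2\,e^{-\varepsilon^2r_j/800}+e^{-\sqrt{j\log2}},$$
which is summable by (8). ∎

## Appendix C. Proof of Proposition 6

In this appendix $c$ and $C$ are positive absolute constants that may change from line to line. They do not depend on $\eta_0\le\frac12$, which is chosen last. We use three known inequalities.

- **Gaussian norms** (Laurent and Massart, 2000). If a centred Gaussian vector $X$ has covariance of trace $t$ and operator norm at most $\lambda$, then $\mathrm P(|\|X\|^2-t|\ge t/2)\le2e^{-ct/\lambda}$.
- **Sudakov minoration for signs** (Talagrand, 2014, Chapter 5). Suppose that $v_1,\dots,v_r$ have pairwise Euclidean distances at least $a$ and sup norms at most $b$. For independent uniform signs $\epsilon$, we have $\mathrm E\max_n\langle\epsilon,v_n\rangle\ge c\min(a\sqrt{\log r},\,a^2/b)$.
- **Convex concentration** (Talagrand, 1995). If $F$ is convex and $1$-Lipschitz, and $\theta$ has independent coordinates in $[-1,1]$, then $\mathrm P(|F(\theta)-\mathrm EF(\theta)|\ge y)\le Ce^{-cy^2}$.

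By (5), $\|f_\theta-1\|_\infty\le\eta_0$. So, given $\theta$, every covariance matrix of consecutive observations has its eigenvalues in $[\frac12,\frac32]$.

**Step 1: linearization.** Fix $n\in\{N,\dots,2N-1\}$. Let $T_\theta=(k_\theta(l-l'))_{l,l'\le n}$ and $r_\theta=(k_\theta(l))_{1\le l\le n}$. Then $m_n=\varphi_\theta[n]$ with $\varphi_\theta=T_\theta^{-1}r_\theta$. Define $T_0,r_0,\varphi_0$ in the same way from $k_0$. We have
$$\varphi_\theta-\varphi_0-(r_\theta-r_0)=(T_\theta^{-1}-I)(r_\theta-r_0)-T_\theta^{-1}(T_\theta-T_0)\varphi_0 .$$
The bounds on the spectral densities and Bessel's inequality give
$$\|T_\theta^{-1}\|\le2,\qquad \|T_\theta^{-1}-I\|,\ \|\varphi_0\|\le2\eta_0,\qquad \|T_\theta-T_0\|,\ \|r_\theta-r_0\|\le3\delta .$$
The vector above therefore has norm at most $18\eta_0\delta$. Since $h=1$ on the relevant lags, (4) yields
$$m_n=\varphi_0[n]+\delta\langle\theta,\mathbf c_n\rangle+E_n,\qquad \mathbf c_n(i)=\frac2Q\sum_{l=1}^n\cos(l\omega_i)\,Y_{n+1-l}. \tag{10}$$
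Given $\theta$, the remainder $E_n$ is centred Gaussian with standard deviation at most $26\eta_0\delta$.

**Step 2: a product posterior.** We use circulant embedding (Davies and Harte, 1987). Given $\theta$, take independent variables
$$X_0\sim N(0,f_0(0)),\qquad X_i=(X_i',X_i'')\sim N\big(0,(f_0(\omega_i)+\delta\theta_i)\,\mathrm{Id}_2\big),\quad1\le i\le4N,$$
and set
$$Y_t=Q^{-1/2}\Big(X_0+\sqrt2\sum_{i=1}^{4N}\big(X_i'\cos t\omega_i+X_i''\sin t\omega_i\big)\Big),\qquad1\le t\le2N .$$
Since $\deg f_0\le N$, the covariance at each lag $|l|<2N$ is $k_0(l)+\delta\gamma_\theta(l)=k_\theta(l)$. We may therefore use this realization of $(\theta,Y_1,\dots,Y_{2N})$.

Given $X=(X_i)_i$, the observations are determined and the signs $\theta_i$ are independent. The log-odds of $\theta_i$ have modulus at most $4\delta(1+\|X_i\|^2)$. Hence $\bar\theta_i=\mathrm E[\theta_i\mid X]$ satisfies
$$|\bar\theta_i|\le2\delta(1+\|X_i\|^2). \tag{11}$$

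**Step 3: geometry of the vectors $\mathbf c_n$.** For $1\le l,l'\le2N$,
$$\sum_{i=1}^{4N}\cos(l\omega_i)\cos(l'\omega_i)=\frac Q4\mathbf 1\{l=l'\}-\frac12 .$$
So, for $y\in\mathbb R^{2N}$, the vector with entries $\frac2Q\sum_ly_l\cos(l\omega_i)$ has squared norm
$$\frac{\|y\|^2}Q-\frac{2(\sum_ly_l)^2}{Q^2}\ \in\ \Big[\frac{\|y\|^2}{2Q},\ \frac{\|y\|^2}Q\Big]. \tag{12}$$

Condition on $\theta$. The vector $(Y_1,\dots,Y_{2N})$ has covariance of trace in $[N,3N]$ and norm at most $\frac32$. For $n\ne n'$ in $S$, the vector $(Y_{n+1-l}-Y_{n'+1-l})_{1\le l\le N}$ has covariance of trace at least $N$ and norm at most $6$. Each $\mathbf c_n(i)$ is centred Gaussian with variance at most $1/N$.

Apply the inequality for Gaussian norms, (12) and a union bound. Outside an event of probability $CN^2e^{-c\sqrt N}\le C/R$, we have, for all distinct $n,n'\in S$,
$$\|\mathbf c_n\|\le1,\qquad\|\mathbf c_n-\mathbf c_{n'}\|\ge\tfrac16,\qquad\|\mathbf c_n\|_\infty\le N^{-1/4}. \tag{13}$$

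Put $v_n(i)=(1-\bar\theta_i^2)\,\mathbf c_n(i)$. By (11) and the Cauchy–Schwarz inequality,
$$\mathrm E\|v_n-\mathbf c_n\|^2\le\sum_{i=1}^{4N}(\mathrm E\,\bar\theta_i^8)^{1/2}\,(\mathrm E\,\mathbf c_n(i)^4)^{1/2}\le C\delta^4 .$$
Let $S'=\{n\in S:\|v_n-\mathbf c_n\|\le\frac1{24}\}$. Two applications of Markov's inequality show that $|S'|\ge R/2$ outside an event of probability $C\delta$.

Call $X$ *good* if (13) holds and $|S'|\ge R/2$. For good $X$, the vectors $v_n$, $n\in S'$, are $\frac1{12}$-separated and have sup norm at most $N^{-1/4}$.

**Step 4: no forecast fits all times.** Fix a good $X$. The numbers $\tilde g_n=(g_n-\varphi_0[n])/\delta$ are then fixed. The function
$$F(\theta)=\max_{n\in S}|\langle\theta,\mathbf c_n\rangle-\tilde g_n|$$
is convex and $1$-Lipschitz.

Let $\theta'$ be a conditionally independent copy of $\theta$, and let $\epsilon$ be a vector of independent uniform signs. Then $\theta-\theta'$ has the conditional law of $(\epsilon_i|\theta_i-\theta_i'|)_i$, and $\mathrm E[\,|\theta_i-\theta_i'|\mid X]=1-\bar\theta_i^2$. The triangle inequality, Jensen's inequality and Sudakov minoration give
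$$2\,\mathrm E[F\mid X]\ge\mathrm E\Big[\max_{n\in S'}|\langle\theta-\theta',\mathbf c_n\rangle|\ \Big|\ X\Big]\ge\mathrm E_\epsilon\max_{n\in S'}|\langle\epsilon,v_n\rangle|\ge8c_1\sqrt{\log R}$$
for an absolute constant $c_1>0$. Here we used $|S'|\ge\sqrt R$ and $\log R\le\sqrt N$. By convex concentration,
$$\mathrm P\big(F\le2c_1\sqrt{\log R}\ \big|\ X\big)\le CR^{-c}.$$

Now choose $\eta_0=\min(\frac12,c_1/52)$. A union bound gives
$$\mathrm P\Big(\max_{n\in S}|E_n|>c_1\delta\sqrt{\log R}\Big)\le2R\exp\Big(-\frac{c_1^2\log R}{2(26\eta_0)^2}\Big)\le\frac2R .$$
By (10), $\max_S|D_n|\ge\delta F-\max_S|E_n|$. Thus $\max_S|D_n|>c_1\delta\sqrt{\log R}$ outside an event of probability $C(R^{-c}+\delta)$. The proposition follows with $c_0=\min(c,c_1)$. ∎

## Appendix D. Proof of Theorem 1(b)

We may assume that $\eta\le\eta_0$. Fix the forecaster and an inadmissible specification. Let $\mathcal F$ be the set of continuous even functions $f$ on the circle with $\|f-1\|_\infty\le\eta$. It is a complete metric space in the sup norm.

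For integers $q,j\ge1$, consider the event
$$\mathcal E_{q,j}=\Big\{\sum_{n\in I_j}u_n\mathbf 1\{|D_n|>q\,b_n\}>1\Big\}.$$
Let $\mathcal U_q$ be the set of $f\in\mathcal F$ with $\mathrm P_f(\mathcal E_{q,j})>1-1/q$ for some $j\ge q$.

**Step 1: $\mathcal U_q$ is open.** Suppose that $f_i\to f$ in $\mathcal F$. The densities of $(Y_1,\dots,Y_{2^{j+1}})$ converge pointwise, and so do the linear functions $m_n$, $n\in I_j$. The inequalities defining $\mathcal E_{q,j}$ are strict. So a path that lies in this event for $f$ also lies in it for $f_i$ when $i$ is large. By Fatou's lemma, $f\mapsto\mathrm P_f(\mathcal E_{q,j})$ is lower semicontinuous.

**Step 2: $\mathcal U_q$ is dense.** The even trigonometric polynomials $f_0$ with $\|f_0-1\|_\infty<\eta$ are dense in $\mathcal F$. Fix one. Let $\delta>0$ be arbitrarily small, with $\|f_0-1\|_\infty+3\delta\le\eta$ and $C_0\delta<1/(2q)$. Let $C\ge\max\{2,\,24q^2/(c_0\delta)^2\}$ be large.

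Since (1) fails, there is $j\ge q$ with $N:=2^j\ge\deg f_0$ and $\sum_{n\in I_j}u_ne^{-Cb_n^2}>1$. For integers $\beta\ge1$ put
$$U(\beta)=\sum_{n\in I_j}u_n\mathbf 1\{b_n\le2\beta\}.$$
Grouping the times according to $\beta=\lfloor b_n\rfloor$ gives $\sum_\beta U(\beta)e^{-C\beta^2}>1$. As $\sum_\beta e^{-C\beta^2/2}\le1$, some $\beta$ satisfies $U:=U(\beta)\ge e^{C\beta^2/2}$.

Put $R=\lceil U^{1/3}\rceil$, which is at least $4$ for large $C$. Then $\log R\ge C\beta^2/6$, and so
$$c_0\delta\sqrt{\log R}\ge2q\beta. \tag{14}$$

Draw $\theta$ and the process as in Proposition 6. Independently, draw $R$ independent times from $I_j$, each with probabilities $u_n\mathbf 1\{b_n\le2\beta\}/U$. We use three observations.

- Since $u_n\le1$, two of the drawn times coincide with probability at most $R^2/U$.
- Given any $R$ distinct times, Proposition 6 and (14) show that all of them have $|D_n|\le2q\beta$ with probability at most $C_0(R^{-c_0}+\delta)$.
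- If $\mathcal E_{q,j}$ fails, the times with $b_n\le2\beta$ and $|D_n|>2q\beta$ have total weight at most $1$. One of them is then drawn with probability at most $R/U$.

Together these give
$$\mathrm P(\mathcal E_{q,j}^{\,c})\le C_0(R^{-c_0}+\delta)+\frac{R^2+R}U .$$
Because $U\ge e^{C/2}$, the right side is less than $1/q$ when $C$ is large. Hence some $f_\theta$ lies in $\mathcal U_q$, and by (5) it is within $3\delta$ of $f_0$.

**Step 3: conclusion.** By Baire's theorem there is $f\in\bigcap_q\mathcal U_q$. For this $f$, choose $j_q\ge q$ with $\mathrm P_f(\mathcal E_{q,j_q})>1-1/q$. With probability one, infinitely many of the events $\mathcal E_{q,j_q}$ occur, and they involve infinitely many distinct blocks. For any fixed $q_0$, each such event with $q\ge q_0$ makes its block contribute more than $1$ to $\sum_nu_n\mathbf 1\{|D_n|>q_0b_n\}$. Almost surely, this series therefore diverges for every $q_0$. ∎
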